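# ON THE NUMBER OF LIMITS NEEDED TO SOLVE MONOTONE BILEVEL VECTOR VARIATIONAL INEQUALITIES IN SEPARABLE REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bilevel weak vector variational inequalities on bounded closed convex subsets of a separable reflexive Banach space of dimension at least two. The operators are bounded and continuous, monotone at the lower level and locally uniformly monotone at the upper level. For every proper closed convex ordering cone with nonempty interior, we determine how many successive limits a deterministic method needs to solve all solvable problems. The number is one for a half-space. It is two for every other cone satisfying an explicit compactness condition, which always holds for finitely many criteria. For all remaining cones no finite number suffices, even for uniquely solvable problems, and the solution is not a Borel function of the data. In dimension at least three, we also show that half-spaces are the only cones for which all such problems have a solution, or even a stationary point.

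**Keywords.** Bilevel vector variational inequalities; $C$-monotone operators; Ordering cones; Strong convergence; Solvability complexity index.

## 1. INTRODUCTION

Vector variational inequalities, introduced by Giannessi [11], describe equilibria judged by several criteria, which are compared through a convex cone $C$ in a Banach space $Z$. Such an inequality usually has many solutions. The bilevel problem selects among them by imposing a second vector variational inequality on the solution set of the first.

For one criterion, the lower level solution set is convex, a strongly monotone upper level operator selects exactly one of its points, and regularization converges to that point; see Browder [7]. Recent work concerns efficient methods and their rates [10, 14]. For several criteria, convexity is lost and much less is known. Bonnel and Morgan [4] gave a penalty method for a scalar upper level objective. Roy, So and Ma [17] computed stationary points on the Pareto set of finitely many smooth strongly convex functions. Chadli and Mohapatra [8] treated vector inequalities at both levels. Their existence theorems assume explicit $C$-pseudomonotonicity of the lower level. Their convergence theorem assumes that a nonzero functional is nonnegative outside $-\operatorname{int}(C)$, which forces $C$ to be a half-space (Remark 2.1). This leaves open what can be achieved, by any method, when the order is truly vectorial.

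In this paper, we answer this question for every proper closed convex cone with nonempty interior. The space $X$ is separable and reflexive, with $\dim X\ge2$, and the constraint set is bounded, closed and convex. The operators are bounded and continuous, $C$-monotone at the lower level and locally uniformly $C$-monotone at the upper level. We take the mixed term $\varphi$ of [8] to be zero. A method is deterministic, and it builds each approximation from finitely many operator values and exact solutions of scalarized auxiliary problems. Let $\nu(X,C)$ be the least number of successive limits with which such a method solves every solvable problem. Our main result, Theorem 4.4, is that

$$
\nu(X,C)=\begin{cases}1,&\text{if $C$ is a half-space},\\ 2,&\text{if $C$ is not a half-space and $(X,C)$ is of compact type},\\ \infty,&\text{otherwise.}\end{cases}
$$

Compact type means that the adjoint of every bounded linear operator from $X$ to $Z$ maps a base of the dual cone onto a norm compact set. In the second case, one sequence approaches the solution set in norm, but no method can always make its sequence converge to a solution. The third case includes the nonnegative cone of $C[0,1]$ whenever $X$ is infinite dimensional. Both lower bounds hold for lower levels that come from convex vector optimization. The two dividing lines between the cases also govern existence (Theorems 3.2 and 3.3).

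The number $\nu$ is a version of the solvability complexity index [2]. Our main tool realizes closed convex-valued maps, with values in a finite dimensional compact set, as lower level solution sets. It is a jointly convex and differentiable counterpart of Komiya's converse to Berge's theorem [13]. The closest hardness result that we know is due to Bolte, Lê, Pauwels and Vaiter [3]. They showed that smooth bilevel programs with nonconvex lower level are as hard as lower semicontinuous minimization, and noted that Borel measurability can be lost. In our examples the lower level is convex in all variables. We also borrow the resisting oracle of [16] and an inseparability argument of Becker (see [12]). The passage from outer approximations to cluster points follows an idea from computable analysis [5].

Section 2 states the problem, defines the methods under consideration and collects the tools. Section 3 contains the realization theorem and the existence results. Section 4 presents an algorithm, the two lower bounds and the classification.

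## 2. PROBLEM FORMULATION AND PRELIMINARIES

All spaces are real. Throughout, $X$ is a separable reflexive Banach space and $K\subset X$ is nonempty, bounded, closed and convex. Further, $Z$ is a Banach space and $C\ne Z$ is a closed convex cone with $\operatorname{int}(C)\ne\emptyset$. We write $\langle A,x\rangle$ or $Ax$ for the value of $A\in\mathcal L(X,Z)$ at $x$.

Given $F,G:K\to\mathcal L(X,Z)$, the lower level problem is to find $x\in K$ such that

$$\langle F(x),y-x\rangle\notin-\operatorname{int}(C),\quad\text{for all }y\in K.\tag{2.1}$$

Its solution set is denoted by $\mathbb S$. The bilevel problem is to find $x\in\mathbb S$ such that

$$\langle G(x),y-x\rangle\notin-\operatorname{int}(C),\quad\text{for all }y\in\mathbb S.\tag{2.2}$$

Its solution set is denoted by $\mathbb S^*$. We call $(F,G)$ *solvable* if $\mathbb S^*\neq\emptyset$.

Fix $e\in\operatorname{int}(C)$ and set

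$$\Lambda=\{\lambda\in Z^*:\lambda\ge0\text{ on }C,\ \langle\lambda,e\rangle=1\},\qquad \xi(z)=\max_{\lambda\in\Lambda}\langle\lambda,z\rangle .$$

The set $\Lambda$ is nonempty, convex and weak* compact. The function $\xi$ is sublinear and Lipschitz, with constant $\beta=\sup_{\lambda\in\Lambda}\|\lambda\|$. For $z\in Z$, $c\in C$ and $\gamma\in\mathbb R$, we have

$$z\notin-\operatorname{int}(C)\iff\xi(z)\ge0,\qquad\quad \xi(z+c+\gamma e)\ge\xi(z)+\gamma.\tag{2.3}$$

**Remark 2.1.** The cone $C$ is a half-space exactly when $\Lambda$ is a singleton. Suppose, as in [8, Theorem 4.2], that some $\varpi\ne0$ in $Z^*$ is nonnegative outside $-\operatorname{int}(C)$. Then $C$ contains the half-space $\{\varpi\ge0\}$. Being a convex cone different from $Z$, it equals this half-space.

**Definition 2.1.** The pair $(F,G)$ is *admissible* if $F$ and $G$ are bounded and norm continuous on $K$, and the following conditions hold:

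(i) $F$ is *$C$-monotone*: $\langle F(x)-F(y),x-y\rangle\in C$ for all $x,y\in K$;

(ii) $G$ is *locally uniformly $C$-monotone*: for each $y\in K$ and $r>0$, there is $\gamma>0$ such that $\langle G(x)-G(y),x-y\rangle-\gamma e\in C$ whenever $x\in K$ and $\|x-y\|\ge r$.

Condition (ii) holds if $G$ is *strongly $C$-monotone*, that is, if for some $b\in\operatorname{int}(C)$ we have $\langle G(x)-G(y),x-y\rangle-\|x-y\|^2b\in C$ for all $x,y\in K$.

**Definition 2.2.** An operator $A\in\mathcal L(X,Z)$ is *$C$-compact* if the bounded closed convex set $A^*(\Lambda)\subset X^*$ is norm compact. The pair $(X,C)$ is *of compact type* if every $A\in\mathcal L(X,Z)$ is $C$-compact.

The pair $(X,C)$ is of compact type if $C$ is a half-space, or if $X$ or $Z$ is finite dimensional. If $A$ is $C$-compact, then $x\mapsto\xi(Ax)$ is weakly continuous on bounded sets. Indeed, on such a set it is a uniform limit of maxima of finitely many continuous linear functionals.

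**Definition 2.3.**

(a) A *query* on $K$ is a map $Q$ that assigns to each admissible pair a point $y=Q(F,G)\in K$, such that $Q(\tilde F,\tilde G)=y$ for every admissible pair with $\tilde F(y)=F(y)$ and $\tilde G(y)=G(y)$. We say that $Q$ *returns* $y$, and its *answer* is $(y,F(y),G(y))$.

(b) A *finite procedure* puts queries one after another, and then stops and outputs a point of $X$. Each decision is an arbitrary function of the previous answers. The procedure must stop after finitely many queries on every solvable admissible pair.

(c) The number $\nu(X,C)$ is the least $m\ge1$ such that, for every $K$, there are finite procedures $\Phi_{n_1,\dots,n_m}$ for which
$$\lim_{n_1\to\infty}\cdots\lim_{n_m\to\infty}\Phi_{n_1,\dots,n_m}(F,G)$$
exists in norm and belongs to $\mathbb S^*$ for every solvable admissible pair. If there is no such $m$, then $\nu(X,C)=\infty$.

**Remark 2.2.** A constant query is an evaluation of $F$ and $G$. For another example, let $\lambda\in\Lambda$, $\rho,\varepsilon>0$ and $u\in X$, and let $T:X\to\mathcal L(X,Z)$ be bounded, linear and $C$-monotone, possibly zero. By [6], a continuous monotone scalar variational inequality on $K$ has a solution. Hence, by strict monotonicity, exactly one $y\in K$ satisfies

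$$\big\langle\lambda,\ \rho\langle F(y)+\varepsilon G(y),z-y\rangle+\langle T(z)-T(y),y-u\rangle\big\rangle\ge0,\quad\text{for all }z\in K.$$

The map $(F,G)\mapsto y$ is a query. Thus Definition 2.3 covers the regularization and the auxiliary principle of [8], with any rule for choosing weights and parameters from earlier answers. No computability or measurability is required of that rule.

The next lemma is standard; see [15] for the scalarization in (a).

**Lemma 2.1.** *Let $F$ be continuous and $C$-monotone, and let $x\in K$. Each of the following is equivalent to $x\in\mathbb S$:*

(a) *there is $\lambda\in\Lambda$ with $\langle\lambda,\langle F(x),y-x\rangle\rangle\ge0$ for all $y\in K$;*

(b) *$\xi(\langle F(y),y-x\rangle)\ge0$ for all $y\in K$.*

*Proof.* For (a), separate the convex set $\langle F(x),K-x\rangle$ from $-\operatorname{int}(C)$; the converse follows from (2.3). If $x\in\mathbb S$, monotonicity and (2.3) give (b). Conversely, replace $y$ in (b) by $x+s(y-x)$, divide by $s$, and let $s\downarrow0$. □

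We shall use the following renorming theorem.

**Lemma 2.2.** [9, Chapter II] *Every separable reflexive space $Y$ has an equivalent norm which is locally uniformly rotund together with its dual norm. For such a norm, $q=\frac12\|\cdot\|^2$ is of class $C^1$, and $J=q'$ is a norm preserving homeomorphism of $Y$ onto $Y^*$.*

For such a norm, put $\Delta(x,c)=q(x)-q(c)-\langle Jc,x-c\rangle$. Then

$$\Delta(x,c)\ge\tfrac12(\|x\|-\|c\|)^2,\qquad\quad \Delta(x_n,c)\to0\ \Longrightarrow\ x_n\to c.\tag{2.4}$$

The inequality is immediate. If $\Delta(x_n,c)\to0$, it gives $\|x_n\|\to\|c\|$ and then $\langle Jc,x_n\rangle\to\|c\|^2$. Hence $\|x_n+c\|\to2\|c\|$, and local uniform rotundity applies.

A *tree* is a set $\tau$ of finite sequences of positive integers which contains the empty sequence and is closed under taking initial segments. Its set of infinite branches is $[\tau]\subset\mathbb N^{\mathbb N}$. The set $\mathcal T$ of all trees is compact and metrizable in the product topology.

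**Lemma 2.3.** *No Borel subset of $\mathcal T$ contains all trees with exactly one infinite branch and excludes all trees with none.*

*Proof.* Suppose that $\mathcal B$ is such a set, and let $P\subset\{0,1\}^{\mathbb N}$ be Borel. By [12, Theorem 13.7], $P$ is the image of a closed set $E\subset\mathbb N^{\mathbb N}$ under a continuous injection $\pi$. For $\omega\in\{0,1\}^{\mathbb N}$, let $\tau(\omega)$ consist of the empty sequence and all $s$ having an extension $a\in E$ such that $\pi(a)$ agrees with $\omega$ in the first $|s|$ places.

The map $\omega\mapsto\tau(\omega)$ is continuous, and $[\tau(\omega)]=\pi^{-1}(\omega)$. Hence $P$ is the preimage of $\mathcal B$. So every Borel set $P$ lies in the Borel class of $\mathcal B$. This is impossible, since the Borel hierarchy of $\{0,1\}^{\mathbb N}$ does not collapse [12, Theorem 22.4]. □

## 3. EXISTENCE RESULTS AND THE LOWER LEVEL SOLUTION SET

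In this section, we first show how little monotonicity restricts $\mathbb S$. We then derive the consequences for existence.

Let $Y$ be normed as in Lemma 2.2, with closed unit ball $\mathbb B$, and let $\Omega\subset\mathbb R^d$ be nonempty, compact and convex. Fix a convex $C^\infty$ function $\theta$ on $\mathbb R$ which vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and satisfies $0\le\theta'\le1$. A *block* is a function on $Y\times\mathbb R^d$ of the form

$$\psi(x,t)=\theta\big(\ell(t)-\Delta(x,c)\big),$$

where $c\in Y$, and $\ell$ is affine and $1$-Lipschitz with $\ell\le1$ on $\Omega$. Let $\mathcal W$ be the set of countable sums $\sum_j\alpha_j\psi_j$ of blocks with $\alpha_j\ge0$ and $\sum_j\alpha_j\le1$. The set $\mathcal W$ is itself closed under such sums.

**Lemma 3.1.**

(a) *Every $w\in\mathcal W$ is nonnegative and of class $C^1$, and $(x,t)\mapsto q(x)+w(x,t)$ is convex. The derivatives $w'$ are bounded on bounded sets, uniformly in $w$. If $Y$ is a Hilbert space, then $w$ is of class $C^\infty$, with such a bound for each order.*

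(b) *If $\Sigma\subset Y\times\Omega$ is closed and all sections $\Sigma_x=\{t:(x,t)\in\Sigma\}$ are convex, then $\Sigma$ is the zero set in $Y\times\Omega$ of some $w\in\mathcal W$.*

*Proof.* (a) The function $\Psi(a,b)=a+\theta(b-a)$ is convex, and it is nondecreasing in $a$. Therefore

$$q(x)+\psi(x,t)=\Psi\big(q(x),\ \ell(t)+q(c)+\langle Jc,x-c\rangle\big)$$

is convex. So is $q+w=(1-\sum_j\alpha_j)q+\sum_j\alpha_j(q+\psi_j)$.

The derivative of a block is $\theta'(\ell-\Delta)\,(Jc-Jx,\ell')$. Where the block or its derivative is nonzero, we have $\Delta(x,c)<\ell(t)\le1+\operatorname{dist}(t,\Omega)$. By (2.4), this bounds $\|c\|$ in terms of $\|x\|$ and $|t|$. Thus all blocks and their derivatives are uniformly bounded on bounded sets, and the series may be differentiated termwise. In a Hilbert space, $\Delta(x,c)=\frac12\|x-c\|^2$, and the same argument applies to every order.

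(b) Let $(c,t_0)\in(Y\times\Omega)\setminus\Sigma$. Choose an affine $\ell_0$ with $\ell_0(t_0)>0$ and $\ell_0<0$ on the possibly empty set $\Sigma_c$. By (2.4), the closedness of $\Sigma$ and the compactness of $\Omega$, there is $\delta\in(0,1]$ such that $\ell_0<0$ on $\Sigma_x$ whenever $\Delta(x,c)<\delta$.

Let $\ell$ be a positive multiple of $\ell_0$ which is $1$-Lipschitz and at most $\delta$ on $\Omega$. The corresponding block is positive at $(c,t_0)$. It vanishes at each $(x,t)\in\Sigma$, because either $\Delta(x,c)\ge\delta\ge\ell(t)$ or $\ell(t)<0$. By separability, the open sets $\{\psi_j>0\}$ of countably many such blocks cover $(Y\times\Omega)\setminus\Sigma$. Take $w=\sum_j2^{-j}\psi_j$. □

**Theorem 3.1.** *Let $A\in\mathcal L(Y,Z)$ be such that $A^*(\Lambda)$ lies in the unit ball of $Y^*$. Put $M=J^{-1}(A^*(\Lambda))$ and $K=\mathbb B\times\Omega$. For $w\in\mathcal W$, let $F_w$ be the derivative of*

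$$(x,t)\mapsto\big(q(x)+w(x,t)\big)e-Ax .$$

*Then $F_w$ is bounded, continuous and $C$-monotone on $K$. If $w(x,\cdot)$ has a zero in $\Omega$ for each $x\in M$, then the solution set of (2.1) for $F_w$ is*

$$\mathbb S=\{(x,t)\in M\times\Omega:\ w(x,t)=0\}.\tag{3.1}$$

*In particular, every closed subset of $M\times\Omega$ whose sections over $M$ are nonempty and convex is such a solution set.*

*Proof.* The first assertion follows from Lemma 3.1(a). By Lemma 2.1(a) and convexity, $\mathbb S$ is the union, over $u\in A^*(\Lambda)$, of the sets of minimizers on $K$ of

$$q(x)-\langle u,x\rangle+w(x,t).$$

The function $q-u$ has the unique minimizer $J^{-1}u\in M\subset\mathbb B$, and $w\ge0$. Hence these minimizers are the zeros of $w$ in $\{J^{-1}u\}\times\Omega$. This proves (3.1). Since $M$ is closed, Lemma 3.1(b) gives the last assertion. □

**Remark 3.1.** Suppose that $C$ is not a half-space. Then $\{\langle\lambda,z_0\rangle:\lambda\in\Lambda\}$ is a nondegenerate compact interval for some $z_0\in Z$. Replacing $z_0$ by $az_0+be$, we can make this interval $[0,1]$ or $[-1,1]$. It is the set $M$ for $Y=\mathbb R$ and $Ax=xz_0$. The resulting problems on $\mathbb R^{1+d}$ can be placed in any $X$ with $\dim X\ge1+d$: identify $\mathbb R^{1+d}$ with a subspace, and compose the values of the operators with a bounded projection onto it.

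Since $\mathbb S$ need not be convex, one may prefer a local form of (2.2). We call $x\in\mathbb S$ *stationary* if $\langle G(x),h\rangle\notin-\operatorname{int}(C)$ for all $h$ in the contingent cone to $\mathbb S$ at $x$. By (2.3), every solution is stationary.

**Theorem 3.2.** *If $C$ is a half-space, then (2.2) has exactly one solution for every admissible pair. If $C$ is not a half-space and $\dim X\ge3$, then there is an admissible pair without stationary points, with $K$ compact, $F$ of class $C^\infty$, and $G$ affine and strongly $C$-monotone.*

*Proof.* If $\Lambda$ is a singleton, both levels are scalar. By [6] and Lemma 2.1(b), $\mathbb S$ is nonempty, closed and convex. A second application of [6] gives a solution, which is unique by strict monotonicity.

Otherwise, take $M=[0,1]$ and let $\Omega$ be the closed unit disc of $\mathbb C=\mathbb R^2$. By Theorem 3.1, there is a smooth $F$ for which $\mathbb S$ is the arc

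$$p(0)=0,\qquad p(x)=\big(x,\ x^2\exp(-i/x^3)\big),\quad0<x\le1.$$

Put $g(x,t)=(x-2,(1+i)t)$ and $\langle G(v),h\rangle=(g(v)\cdot h)e$, where the dot is the scalar product of $\mathbb R^3$. Then $G$ is affine and strongly $C$-monotone. For $0<x\le1$, the direction $-p'(x)$ is contingent to $\mathbb S$ at $p(x)$, and

$$g(p(x))\cdot p'(x)=(x-2)+2x^3+3>0.$$

At $p(0)$, the direction $(1,0)$ is contingent, and $g(0)\cdot(1,0)=-2$. Hence no point is stationary. □

In particular, explicit $C$-pseudomonotonicity cannot be dropped from [8, Theorem 3.4] for any cone other than a half-space. We turn to the second dividing line.

**Lemma 3.2.** *Suppose that $(X,C)$ is not of compact type. Write $X=Y\times\mathbb R$, with $Y$ normed as in Lemma 2.2. Then $A$ can be chosen in Theorem 3.1 so that $M$ has a closed subset $N$ homeomorphic to $\mathbb N^{\mathbb N}$.*

*Proof.* Let $A$ be a small multiple of the restriction to $Y$ of an operator which is not $C$-compact. Since $Y$ has codimension one, $D=A^*(\Lambda)$ is not norm compact. As $D$ is bounded, closed and convex, each nonempty relatively open subset of $D$ contains a closed homothetic copy of $D$. Hence compact subsets of $D$ are nowhere dense in $D$, and $D$ is not $\sigma$-compact by Baire's theorem.

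By Hurewicz's theorem [12, Theorem 7.10], a Polish space which is not $\sigma$-compact contains a closed copy of $\mathbb N^{\mathbb N}$. Finally, $M$ is homeomorphic to $D$. □

**Theorem 3.3.** *The following statements are equivalent:*

(i) *$(X,C)$ is of compact type;*

(ii) *$\mathbb S$ is weakly compact for every $K$ and every bounded continuous $C$-monotone $F$;*

(iii) *for all such $K$ and $F$, every element of $X^*$ attains its maximum on $\mathbb S$.*

*Proof.* The set $\mathbb S$ is nonempty by [6] and Lemma 2.1(a). Under (i), each inequality in Lemma 2.1(b) defines a weakly closed subset of $K$. This gives (ii), which implies (iii).

If (i) fails, Lemma 3.2 provides distinct points $x_n\in M$ without accumulation point. By Theorem 3.1, we can arrange that

$$\mathbb S=(M\times\{0\})\cup\bigcup_n\big(\{x_n\}\times[0,1-1/n]\big).$$

The last coordinate has no maximum on this set. □

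We now give an exact existence criterion for (2.2). Fix a dense sequence $(y_i)$ in $K$. Let $(V_j)$ enumerate the intersections of $K$ with the closed balls of positive rational radius centered at the points $y_i$. Put

$$m_i(x)=\xi(\langle F(y_i),y_i-x\rangle),\qquad g_j(x)=\sup_{v\in V_j}\xi(\langle G(x),v-x\rangle).$$

For $k\ge1$, let $W_k$ be the set of $x\in K$ such that

$$m_i(x)>-\frac1k\ \text{ for }i\le k,\qquad g_j(x)>-\frac1k\ \text{ for }j\le k\text{ with }V_j\cap\mathbb S\ne\emptyset.\tag{3.2}$$

For an admissible pair, the sets $W_k$ are relatively open in $K$, decrease with $k$, and contain $\mathbb S^*$. By Lemma 2.1(b) and continuity,

$$\mathbb S=\{x\in K:m_i(x)\ge0\text{ for all }i\}.\tag{3.3}$$

**Theorem 3.4.** *Let $(F,G)$ be admissible, and suppose that $F(y)$ and $G(y)$ are $C$-compact for all $y\in K$. If $x_n\in W_{k_n}$ and $k_n\to\infty$, then a subsequence of $(x_n)$ converges strongly to a point of $\mathbb S^*$. Consequently, $\mathbb S^*$ is norm compact, and it is nonempty if and only if all $W_k$ are nonempty.*

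*Proof.* **Step 1.** Passing to a subsequence, we may assume that $x_n$ converges weakly to $x\in K$. Each $m_i$ is weakly continuous on $K$, so $x\in\mathbb S$ by (3.3).

Let $y\in\mathbb S$ and $r>0$, and choose $V_j\ni y$ of diameter at most $r$. With $L=\sup_K\|G\|$, we have, for large $n$,

$$\xi(\langle G(x_n),y-x_n\rangle)\ge g_j(x_n)-\beta Lr>-\frac1{k_n}-\beta Lr.$$

Therefore

$$\liminf_{n\to\infty}\xi(\langle G(x_n),y-x_n\rangle)\ge0,\quad\text{for all }y\in\mathbb S.\tag{3.4}$$

**Step 2.** Suppose that $\|x_n-x\|\ge r>0$ along a subsequence. By Definition 2.1(ii) and (2.3), there is $\gamma>0$ such that, along it,

$$\xi(\langle G(x),x-x_n\rangle)\ge\xi(\langle G(x_n),x-x_n\rangle)+\gamma.$$

The left side tends to zero, because $G(x)$ is $C$-compact. This contradicts (3.4) with $y=x$. Hence $x_n\to x$ strongly. By continuity of $G$, (3.4) now gives $x\in\mathbb S^*$. The remaining assertions follow from $\mathbb S^*\subset W_k$. □

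## 4. APPROXIMATION OF SOLUTIONS FOR BILEVEL VECTOR VARIATIONAL INEQUALITIES

The sets $W_k$ involve the unknown set $\mathbb S$. Replacing $\mathbb S$ by an outer approximation can only add inequalities to (3.2), so every point that passes the modified test lies in $W_k$. Our algorithm rests on this observation. To break ties, let $\kappa_j(x)$ be the least $i$ with $\|x-y_i\|<2^{-j}$.

**Algorithm 4.1.**

STEP 1: Set $n:=1$.

STEP 2: Evaluate $F$ and $G$ at $y_n$, and put $\mathbb S_n=\{x\in K:m_i(x)\ge0\text{ for }i\le n\}$. Let $W_{0,n}=\{y_1,\dots,y_n\}$. For $1\le k\le n$, let $W_{k,n}$ consist of the points of $W_{0,n}$ which satisfy (3.2) with $\mathbb S_n$ in place of $\mathbb S$.

STEP 3: Let $k_n$ be the largest $k\le n$ with $W_{k,n}\ne\emptyset$. For $k\le k_n$, let $x_{k,n}$ be the point $y_i\in W_{k,n}$, $i\le n$, for which $(\kappa_1(y_i),\dots,\kappa_k(y_i),i)$ is lexicographically least. For $k>k_n$, put $x_{k,n}=y_1$.

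STEP 4: Put $x_n=x_{k_n,n}$, increase $n$ by one and return to Step 2.

**Theorem 4.1.** *Under the assumptions of Theorem 3.4, problem (2.2) is solvable if and only if $k_n\to\infty$. In that case:*

(a) *$\operatorname{dist}(x_n,\mathbb S^*)\to0$, so that $x_n$ converges strongly if the solution is unique;*

(b) *$\lim_{k\to\infty}\lim_{n\to\infty}x_{k,n}$ exists in norm and belongs to $\mathbb S^*$.*

*Proof.* We have $W_{k,n}\subset W_k$. The sets $V_j\cap\mathbb S_n$ are weakly compact and decrease to $V_j\cap\mathbb S$. Hence they are eventually empty if $V_j\cap\mathbb S$ is empty. For fixed $k$, it follows that

$$W_{k,n}=W_k\cap\{y_1,\dots,y_n\},\quad\text{for all large }n.\tag{4.1}$$

As $W_k$ is relatively open, $k_n\to\infty$ if and only if all $W_k$ are nonempty. Theorem 3.4 gives the first assertion and (a).

The lexicographic order on $\mathbb N^{k+1}$ is a well-order. Hence, by (4.1), $x_{k,n}$ is equal to a fixed point $u_k\in W_k$ for all large $n$. By Theorem 3.4, the set $\{u_k:k\ge1\}$ is relatively compact. Therefore each $\kappa_j$ is bounded on it.

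Fix $j$. Since $u_{k+1}\in W_k$, the minimality of $u_k$ shows that $(\kappa_1(u_k),\dots,\kappa_j(u_k))$ is lexicographically nondecreasing for $k\ge j$. It takes finitely many values, so it is eventually constant. Thus $u_k$ eventually stays in a ball of radius $2^{-j}$. The sequence $(u_k)$ is therefore Cauchy, and its limit lies in $\mathbb S^*$ by Theorem 3.4. □

**Remark 4.1.** Algorithm 4.1 is a global search, and deciding whether $V_j$ meets $\mathbb S_n$ is a nonconvex problem in the data already collected. We make no claim of efficiency. By Theorem 3.1, even maximizing a linear functional over $\mathbb S$ includes maximizing an arbitrary upper semicontinuous function $M\to[0,1]$.

For the lower bounds, we take $\Omega=[0,1]$. Given an open set $U\subset Y$, Lemma 3.1(b) provides $w_U\in\mathcal W$ such that, on $Y\times[0,1]$,

$$w_U(x,t)>0\iff x\in U\text{ and }t>0.$$

A nonnegative function has zero derivative at its zeros. Hence *adding a multiple of $w_U$ to $w$ does not change $F_w(x,t)$ when $x\notin U$.*

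**Theorem 4.2.** *Suppose that $\dim X\ge2$ and $C$ is not a half-space. There are a rectangle $K$, an affine strongly $C$-monotone $G$, and a family $\mathcal F$ of $C^\infty$ operators, with uniformly bounded derivatives of each order, such that:*

(a) *$(F,G)$ is admissible and solvable for every $F\in\mathcal F$;*

(b) *no sequence of finite procedures converges, even weakly, to a solution for every $F\in\mathcal F$.*

*Proof.* **Step 1.** We construct the family. Use Remark 3.1 with $M=[-1,1]$ and $K=[-1,1]\times[0,1]$. Put

$$\langle G(x,t),(a,b)\rangle=\big(xa+(t-5)b\big)e-az_0 .$$

For $v=(x,t)$ and $v'=(x',t')$ in $K$, we have

$$\xi(\langle G(v),v'-v\rangle)=x(x'-x)+|x'-x|-(5-t)(t'-t).\tag{4.2}$$

Choose pairwise disjoint open intervals $O_k$, $k\ge1$, with $(-1)^kO_k\subset(\frac12,1)$ and $\inf\big((-1)^kO_k\big)\to1$. Choose nondegenerate closed intervals $I_k\subset O_k$. Define $h=\frac12+2^{-k}$ on $I_k$, $h(\pm1)=\frac12$, and $h=0$ elsewhere. This function is upper semicontinuous, so $\{(x,t):0\le t\le h(x)\}$ is the zero set in $\mathbb R\times[0,1]$ of some $w_0\in\mathcal W$.

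Let $\mathcal F$ consist of the operators $F_w$ with $w=\frac12w_0+\sum_{k\ge1}\sigma_k$. Here $\sigma_k$ is a countable, possibly empty, sum of terms $\alpha w_U$, with $U\subset O_k$ open and with positive weights of total at most $2^{-k-1}$. We call $\sigma_k$ *full* if its sets $U$ cover $I_k$. By (3.1), $\mathbb S$ consists of the base $[-1,1]\times\{0\}$, the two segments $\{\pm1\}\times[0,\frac12]$, and, for each $k$, the segments $\{x\}\times[0,\frac12+2^{-k}]$ over the uncovered points $x\in I_k$.

The set $\mathbb S$ is compact, and $x(x'-x)+|x'-x|\ge0$. By (4.2), every point of $\mathbb S$ with maximal $t$ is a solution. This proves (a).

We claim that

$$\text{if only $\sigma_k$ fails to be full, then every solution $(x,t)$ has }(-1)^kx>\tfrac12.\tag{4.3}$$

By symmetry, let $k$ be odd. There is $v'\in\mathbb S$ with $x'<-\frac12$ and $t'>\frac12$. For $v\in\mathbb S$ with $x\ge-\frac12$, expression (4.2) equals $(1-x)(x-x')-(5-t)(t'-t)$. Either $t=0$, and this is at most $1-\frac52$, or $x=1$ and $t\le\frac12$. In both cases it is negative, which proves (4.3).

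**Step 2.** Suppose that procedures $\Phi_n$ converge weakly to a solution for every $F\in\mathcal F$. We may assume that each puts at least one query. Running $\Phi_1,\Phi_2,\dots$ in turn produces one infinite list of queries. Let $a_n(F)$ be the first coordinate of the projection of $\Phi_n(F,G)$ onto $\mathbb R^2$.

Let $F\in\mathcal F$ have all its sums full, and let $n\ge1$. Take any $k$ such that $O_k$ contains no abscissa returned in the runs of $\Phi_1,\dots,\Phi_n$ on $F$. Changing $\sigma_k$ does not alter these runs. We show that $\sigma_k$ can be replaced by another *full* sum so that the new operator $\tilde F$ satisfies

$$(-1)^ka_{n'}(\tilde F)>\tfrac12\quad\text{for some }n'>n.\tag{4.4}$$

Let $F^0$ be obtained by deleting $\sigma_k$, and let $L_0=I_k$. Suppose that $F^j$ and a nondegenerate closed interval $L_j$ are constructed, and that the first $j$ queries on $F^j$ return the abscissas $b_1,\dots,b_j$. Let $Q$ be the next query. Choose a nondegenerate closed interval $L_{j+1}\subset L_j$ which avoids the abscissa of $Q(F^j,G)$. Obtain $F^{j+1}$ by adding the term

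$$2^{-k-j-2}\,w_{U_{j+1}},\qquad U_{j+1}=O_k\setminus\big(L_{j+1}\cup\{b_1,\dots,b_j\}\big).$$

The first $j$ answers are unchanged, so the next query is still $Q$. The abscissa $b_{j+1}$ of $y=Q(F^{j+1},G)$ is not in $L_{j+1}$. Otherwise $F^j(y)=F^{j+1}(y)$, and Definition 2.3(a) gives $Q(F^j,G)=y$, contrary to the choice of $L_{j+1}$.

Let $F^\infty\in\mathcal F$ contain all the added terms. For every $j$, it gives the same first $j$ answers as $F^j$. The nonempty set $\bigcap_jL_j$ is uncovered. By (4.3), $(-1)^ka_{n'}(F^\infty)>\frac12$ for some $n'>n$.

Let $j$ be the number of queries put by $\Phi_1,\dots,\Phi_{n'}$ on $F^\infty$. Obtain $\tilde F$ from $F^j$ by adding $2^{-k-j-2}w_U$ with $U=O_k\setminus\{b_1,\dots,b_j\}$. The first $j$ answers are again unchanged, so (4.4) holds. If an abscissa $b_i\in I_k$ occurs for the first time at index $i\le j$, then $b_i\in U_i$. Hence the new sum is full.

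**Step 3.** Start from $\sigma_k=2^{-k-1}w_{O_k}$ for all $k$ and from $n=1$. Apply Step 2 repeatedly, with increasing indices $k$ of alternating parity, each time taking the previous $n'$ as the new $n$. Each $\sigma_k$ is changed at most once, so this defines an operator $F\in\mathcal F$. No change affects the runs fixed before it. Hence $a_n(F)>\frac12$ for infinitely many $n$, and $a_n(F)<-\frac12$ for infinitely many $n$. This contradicts weak convergence. □

**Theorem 4.3.** *Suppose that $(X,C)$ is not of compact type. There are $K$, $G$ and a family $\mathcal F$ such that each pair $(F,G)$, $F\in\mathcal F$, is admissible and has exactly one solution $v_F$, and the following hold:*

(a) *no iterated limit of finite procedures, strong or weak, equals $v_F$ for all $F\in\mathcal F$;*

(b) *no sequence of finite procedures has $\{v_F\}$ as its set of strong cluster points for all $F\in\mathcal F$;*

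(c) *the map $F\mapsto v_F$ is not Borel for the uniform metric on $\mathcal F$.*

*If $X$ is a Hilbert space, one can take $G$ affine and strongly $C$-monotone, and all $F\in\mathcal F$ of class $C^\infty$.*

*Proof.* **Step 1.** We attach a problem to each tree. Take $Y$, $M$ and $N$ from Lemma 3.2, and let $K=\mathbb B\times[0,1]$. Identify $N$ with $\mathbb N^{\mathbb N}$. For a nonempty finite sequence $s$, let $N_s\subset N$ be the set of its extensions, and put

$$U_s=\{x\in Y:\operatorname{dist}(x,N_s)<\operatorname{dist}(x,N\setminus N_s)\}.$$

These sets are open, and $U_s\cap N=N_s$. If neither of $s,s'$ extends the other, then $U_s\cap U_{s'}=\emptyset$.

Fix $\alpha_s>0$ with $\sum_s\alpha_s=\frac12$. For a tree $\tau$, let $\partial\tau$ be the set of minimal sequences not in $\tau$. Let $F_\tau=F_w$, where

$$w=\tfrac12w_{Y\setminus N}+\sum_{s\in\partial\tau}\alpha_sw_{U_s}.\tag{4.5}$$

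Each condition $s\in\partial\tau$ defines an open and closed subset of $\mathcal T$. By Lemma 3.1(a), the map $\tau\mapsto F_\tau$ is therefore continuous for the uniform metric. By (3.1), the lower level solution set is

$$\mathbb S=(M\times\{0\})\cup([\tau]\times[0,1]).$$

Fix $x_0\in M$, and put

$$\langle G(x,t),(a,b)\rangle=\big(\langle Jx-Jx_0,a\rangle+(t-5)b\big)e .$$

Since $\langle Jx-Jx',x-x'\rangle\ge\Delta(x,x')$, (2.4) shows that $(F_\tau,G)$ is admissible. The upper level is scalar and strictly monotone, so there is at most one solution.

If $[\tau]=\emptyset$, the solution is $(x_0,0)$. If $[\tau]=\{x\}$, it is $(x,1)$. Indeed, $\langle Jx-Jx_0,x'-x\rangle+4\ge0$ for $x'\in M$, and $-4(t-1)\ge0$ for $t\in[0,1]$. Let $\mathcal F$ consist of the $F_\tau$ for trees of these two kinds. The last coordinate of $v_F$ is $0$ for the first kind and $1$ for the second.

If $F\mapsto v_F$ were Borel, the trees of the second kind would form a relatively Borel subset of the trees of both kinds. This contradicts Lemma 2.3 and proves (c).

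**Step 2.** We show that every finite procedure depends in a Borel way on $\tau$, although its rules need not be measurable. Let $F^s$ correspond to $\frac12w_{Y\setminus N}+\alpha_sw_{U_s}$, and let $F^\emptyset$ correspond to $\frac12w_{Y\setminus N}$. The sets $U_s$ with $s\in\partial\tau$ are pairwise disjoint. Hence, at any given point of $K$, $F_\tau$ agrees with one of the countably many operators $F^s$, $F^\emptyset$.

Let $Q$ be a query, and apply this at the point $Q(F_\tau,G)$. By Definition 2.3(a), the answer for $F_\tau$ is the answer for one of these operators. Moreover, with $y=Q(F^s,G)$, the trees which give the same answer as $F^s$ form the closed set $\{\tau:F_\tau(y)=F^s(y)\}$.

By induction, a finite procedure $\Phi$ has only countably many finite runs on the pairs $(F_\tau,G)$, and each occurs on a closed set of trees. Give $\Phi$ the value $0$ where it does not stop. Then $\tau\mapsto\Phi(F_\tau,G)$ is Borel on $\mathcal T$.

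**Step 3.** Suppose that (a) fails. Take the last coordinates of the procedures, and replace every limit by an upper limit. This gives a Borel function on $\mathcal T$ which equals $0$ on trees with no infinite branch and $1$ on trees with exactly one. If (b) fails, the Borel condition

$$\liminf_{n\to\infty}\|\Phi_n(F_\tau,G)-(x_0,0)\|>0$$

separates the same two classes. Both conclusions contradict Lemma 2.3.

If $X$ is a Hilbert space, keep the Hilbert norm on $Y$. Then $J$ is linear, and Lemma 3.1(a) gives the last assertion. □

We can now state the classification.

**Theorem 4.4.** *Let $X$ be a separable reflexive Banach space with $\dim X\ge2$, and let $C\ne Z$ be a closed convex cone with nonempty interior. Then:*

(i) *$\nu(X,C)=1$ if $C$ is a half-space;*

(ii) *$\nu(X,C)=2$ if $C$ is not a half-space and $(X,C)$ is of compact type;*

(iii) *$\nu(X,C)=\infty$ if $(X,C)$ is not of compact type.*

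*The values are the same if weak limits are allowed in Definition 2.3(c).*

*Proof.* The points $x_n$ and $x_{k,n}$ of Algorithm 4.1 are produced by finite procedures. For a half-space, the solution is unique by Theorem 3.2, and Theorem 4.1(a) gives (i). In (ii), Theorem 4.1(b) gives $\nu\le2$, and Theorem 4.2 gives $\nu\ge2$. Assertion (iii) is Theorem 4.3(a). Both lower bounds were proved for weak limits as well. □

**Example 4.1.**

(1) For $C=\mathbb R^m_+$ with $m\ge2$, we have $\nu(X,C)=2$ whenever $\dim X\ge2$.

(2) Let $X$ be infinite dimensional, and let $C$ be the nonnegative cone of $Z=C[0,1]$. The convex hull of $\Lambda\cup-\Lambda$, for $e=1$, is the dual unit ball. So an operator is $C$-compact exactly when it is compact. Since $X$ embeds in $Z$ by the Banach–Mazur theorem [1], $\nu(X,C)=\infty$. For the nonnegative cone of $Z=C^1[0,1]$, the set $\Lambda$ is norm compact, because the inclusion into $C[0,1]$ is compact. Hence $\nu(X,C)=2$.

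(3) Let $X=\ell^2$, $Z=\ell^p\times\mathbb R$ and $C=\{(z,r):\|z\|\le r\}$. Again $C$-compactness means compactness. By Pitt's theorem [1], all bounded operators from $\ell^2$ to $\ell^p$ are compact for $1\le p<2$, and then $\nu=2$. For $p\ge2$ the inclusion is not compact, and $\nu=\infty$.

**Example 4.2.** The Borel obstruction can persist when $\mathbb S$ is convex. Let $X=Z=\ell^2\times\mathbb R$, with the cone of Example 4.1(3), and let $K=\mathbb B\times[0,1]$.

A relatively open subset $U$ of the unit sphere is a countable union of caps $\{u:\langle c_j,u\rangle>r_j\}$, with $\|c_j\|=1$ and $0<r_j<1$. Here we put $w_U(x,t)=\sum_j2^{-j}\theta(\langle c_j,x\rangle-r_jt)$, which is convex. The sphere is not $\sigma$-compact, so it contains a closed copy $N$ of $\mathbb N^{\mathbb N}$. Define $w$ by (4.5), with the sphere in place of $Y$. Let $F_\tau$ be the derivative of

$$(x,t)\mapsto\big(-2tx,\ \|x\|^2+t^2+w(x,t)\big).$$

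The scalarizations of this map are $\|x-tu\|^2+(1-\|u\|^2)t^2+w(x,t)$, with $\|u\|\le1$. They are convex and nonnegative, and they vanish at the origin. Hence

$$\mathbb S=\{0\}\cup\{(tu,t):u\in[\tau],\ 0\le t\le1\}.$$

For trees with at most one infinite branch, this is a point or a segment. Let $G$ be the derivative of $\frac12(\|x\|^2+(t-5)^2)e$. The unique solution is $0$ if $[\tau]=\emptyset$, and $(u,1)$ if $[\tau]=\{u\}$. Since $\tau\mapsto F_\tau$ is continuous, Lemma 2.3 shows that the solution is not a Borel function of the data.

## REFERENCES

[1] F. Albiac, N.J. Kalton, Topics in Banach Space Theory, Springer, New York, 2006.

[2] J. Ben-Artzi, A.C. Hansen, O. Nevanlinna, M. Seidel, Can everything be computed? On the solvability complexity index and towers of algorithms, arXiv:1508.03280, 2015.

[3] J. Bolte, T. Lê, E. Pauwels, S. Vaiter, Geometric and computational hardness of bilevel programming, arXiv:2407.12372, 2024.

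[4] H. Bonnel, J. Morgan, Semivectorial bilevel optimization problem: Penalty approach, J. Optim. Theory Appl. 131 (2006), 365-382.

[5] V. Brattka, G. Gherardi, A. Marcone, The Bolzano–Weierstrass theorem is the jump of weak Kőnig's lemma, Ann. Pure Appl. Logic 163 (2012), 623-655.

[6] F.E. Browder, Nonlinear monotone operators and convex sets in Banach spaces, Bull. Amer. Math. Soc. 71 (1965), 780-785.

[7] F.E. Browder, Existence and approximation of solutions of nonlinear variational inequalities, Proc. Nat. Acad. Sci. U.S.A. 56 (1966), 1080-1086.

[8] O. Chadli, R.N. Mohapatra, On the existence and approximation of solutions for bilevel vector variational inequalities in Banach spaces, 2020.

[9] R. Deville, G. Godefroy, V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, Harlow, 1993.

[10] P. Dvurechensky, A. Ebner, J.C. Schnebel, S. Shtern, M. Staudigl, Stochastic variance reduced extragradient methods for solving hierarchical variational inequalities, arXiv:2602.13510, 2026.

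[11] F. Giannessi, Theorems of alternative, quadratic programs and complementarity problems. In: R.W. Cottle, F. Giannessi, J.-L. Lions (eds.), Variational Inequalities and Complementarity Problems, Wiley, New York, 1980.

[12] A.S. Kechris, Classical Descriptive Set Theory, Springer, New York, 1995.

[13] H. Komiya, Inverse of the Berge maximum theorem, Econom. Theory 9 (1997), 371-375.

[14] L. Lampariello, G. Priori, S. Sagratella, On the solution of monotone nested variational inequalities, arXiv:2105.13463, 2021.

[15] G.M. Lee, D.S. Kim, B.S. Lee, N.D. Yen, Vector variational inequality as a tool for studying vector optimization problems, Nonlinear Anal. 34 (1998), 745-765.

[16] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[17] A. Roy, G. So, Y.-A. Ma, Optimization on Pareto sets: On a theory of multi-objective optimization, arXiv:2308.02145, 2023.
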